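# Possibility Domains for Stable Fuzzy Group Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several agents grade the membership of some candidates to a group on the scale $[0,1]$. Individual and collective opinions must lie in a closed set $X$. We determine all the sets $X$ that admit an anonymous aggregator which is independent, monotone, respects consensus and is *stable*, meaning that it does not amplify errors in the reported degrees.

Such an aggregator exists if and only if there is one of the following form. For each candidate it clips the degrees to a window and takes a quasi-arithmetic mean or, with an odd number of agents, the median. It leaves the window only when all agents agree to. Equivalently, $X$ is defined by implications of three explicit types. In particular, existence depends on the number of agents only through its parity.

We also characterize the closed domains on which the same axioms, without anonymity, allow a non-dictatorial aggregator. Finally, replacing stability by twice continuous differentiability and strict monotonicity, we show that anonymous aggregation is possible exactly on the closed domains that are convex after a smooth change of scale.

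## 1 Introduction

A committee asked which of its members are "experts" may prefer to answer with degrees rather than with a list. Those degrees are seldom unconstrained. Somebody may have to count as an expert, two qualifications may exclude each other, or the degrees may have to add up to a fixed amount. The collective answer should obey the same constraints as the individual ones.

Kasher and Rubinstein (1997) showed that with crisp opinions one mild constraint, that somebody is a $J$ and somebody is not, already forces a dictator. Fioravanti and Tohmé (2022), henceforth F-T, building on Alcantud and de Andrés Calle (2017), studied three fuzzy readings of this constraint. They found that the outcome depends on the reading, and observed that not every mean is an admissible aggregator. The general question behind their analysis is this: *on which domains of fuzzy opinions is fair aggregation possible, and by which methods?*

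For crisp opinions the answer is known. Nehring and Puppe (2010) characterize the domains with non-dictatorial, or anonymous, monotone aggregators, and Dokow and Holzman (2010a) treat non-dictatorship without monotonicity. Díaz et al. (2019) describe crisp possibility domains by the form of their constraints. Dokow and Holzman (2010b), Szegedy and Xu (2015) and Kirousis et al. (2016) allow finitely many positions on each issue.

For a continuum of degrees, the results we know of restrict either the domain or the rules. Linear constraints lead to weighted arithmetic means (Aczél and Wagner, 1980; Fioravanti, 2024). Dietrich and List (2026) prove an impossibility theorem for general domains, but one of their axioms excludes averaging.

We answer the question for **every closed domain**, under independence, consensus, monotonicity and stability. Stability holds automatically in the crisp case. In the fuzzy case it is satisfied by weighted means, ordered weighted averages, Choquet and Sugeno integrals and generalized medians.

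Theorem 1 shows that whenever an anonymous aggregator of this kind exists, one from a short explicit list exists too. Apart from averaging, the aggregators on the list just apply a crisp rule (unanimity, one vote, or majority) to each level cut. Under our axioms, averaging is therefore the only route to anonymous aggregation that degrees add to the crisp theory.

The main step is a result about means, Theorem 2: by compositions and limits, every symmetric stable mean of two or more arguments produces a clipped quasi-arithmetic mean or a clipped median. Classical characterizations of quasi-arithmetic means assume an identity such as bisymmetry (Aczél, 1948). Here no such identity and no differentiability are assumed, so the scale has to be constructed.

Section 2 sets out the model. Section 3 treats anonymous aggregators, and Section 4 proves the result on means. Sections 5 and 6 deal with dictatorship and with differentiable aggregators. Section 7 concludes.

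## 2 Model and axioms

There are $n\ge2$ agents and $m$ candidates. In the group identification problem proper the candidates are the agents, but we do not need this. The opinion of agent $i$ is a vector $P_i=(p_i(1),\dots,p_i(m))$, where $p_i(j)$ is the degree to which she regards $j$ as a $J$.

A *domain* is a nonempty closed set $X\subseteq[0,1]^m$ of admissible opinions, and $X_j$ is its projection on coordinate $j$. A *Fuzzy Collective Identity Function* (FCIF) on $X$ assigns to each profile $P\in X^n$ an opinion $f^P\in X$. We consider the following axioms, for all profiles $P,P'$ and all candidates $j$.

- **Fuzzy Consensus** (FC): $\min_i p_i(j)\le f^P(j)\le\max_i p_i(j)$.
- **Independence** (I): if $p_i(j)=p'_i(j)$ for all $i$, then $f^P(j)=f^{P'}(j)$.
- **Fuzzy Monotonicity** (FMON): if $p_i(j)\le p'_i(j)$ for all $i$, then $f^P(j)\le f^{P'}(j)$.

These come from F-T. They state monotonicity for a change in a single entry, which on a restricted domain may be infeasible. On the full cube the two versions agree under I.

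Degrees are reported imprecisely, and the next axiom asks that the collective degree be no less precise than the reports.

- **Stability** (ST): $|f^P(j)-f^{P'}(j)|\le\max_i|p_i(j)-p'_i(j)|$.
- **Anonymity** (A): $f^P$ does not change when the opinions $P_1,\dots,P_n$ are permuted.

ST is the *kernel* property of aggregation theory (Calvo and Mesiar, 2001). We call a FCIF *regular* if it satisfies FC, I, FMON and ST. Different candidates may be treated differently.

A *stable mean* is a function $f:[0,1]^k\to[0,1]$ with $f(c,\dots,c)=c$ for all $c$ and

$$f(x)\le f(y)+\max_i\,(x_i-y_i)^+\qquad\text{for all }x,y. \tag{1}$$

Condition (1) says that $f$ is nondecreasing and 1-Lipschitz in the maximum norm. It follows that $\min x\le f(x)\le\max x$. We write $\operatorname{med}$ for the median.

**Lemma 1.** *The regular FCIFs on $X$ are the restrictions of the tuples $(f_1,\dots,f_m)$ of stable means that, applied coordinatewise, map $X^n$ into $X$. For an anonymous FCIF the $f_j$ can be taken symmetric.*

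*Proof.* Such a tuple clearly gives a regular FCIF. Conversely, by I a regular FCIF is given by functions $f_j$ on $X_j^n$. Comparing $x$ and $y$ with their coordinatewise maximum shows that (1) holds there. Put
$$g(x)=\min_{y\in X_j^n}\{f_j(y)+\max_i(x_i-y_i)^+\}.$$
Then $\operatorname{med}(\min x,g(x),\max x)$ is a stable mean extending $f_j$, and it is symmetric if $f_j$ is. ∎

A *closed clone* is a set of stable means that contains the projections and is closed under composition and uniform limits. The closed clone $\langle f\rangle$ generated by $f$ consists of the limits of *terms*, that is, of finite compositions of $f$. By the Arzelà–Ascoli theorem, the members of a closed clone with a given number of arguments form a compact set.

The same notions apply to $m$-tuples of stable means. The tuples that preserve $X$ form a closed clone, and the $j$-th components of a closed clone of tuples form a closed clone.

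## 3 Anonymity

A *window* is an interval $[\alpha,\beta]\subseteq[0,1]$, possibly a point. We write $\bar x=\operatorname{med}(\alpha,x,\beta)$ for the degree $x$ clipped to the window. A *scale* is a continuous function $\varphi$ on the window with a positive log-concave derivative on its interior. A *standard mean* is a function

$$s(x_1,\dots,x_k)=\operatorname{med}\big(\min x,\ g(\bar x_1,\dots,\bar x_k),\ \max x\big)$$

of one of two types:

- *averaging type*: $g(u)=\varphi^{-1}\big(\tfrac1k\sum_i\varphi(u_i)\big)$ for a scale $\varphi$;
- *median type*: $g$ is the median, $k$ is odd and $\alpha<\beta$.

Thus $s=\min$ when all degrees lie above the window, $s=\max$ when all lie below it, and $s=g(\bar x)$ otherwise. The windows $\{0\}$ and $\{1\}$ give the Unanimity and Inclusive aggregators of F-T. The window $[0,1]$ with $\varphi(u)=u$ gives their Democratic aggregator.

A *scheme* assigns to each candidate $j$ a window $[\alpha_j,\beta_j]$, a type and, for the averaging type, a scale $\varphi_j$. Its *standard aggregator* applies the corresponding standard mean to each candidate. A *clause* of the scheme is a condition on $x\in[0,1]^m$ of the form

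$$\text{if } x_j>c_j \text{ for all } j\in U \text{ and } x_j<c'_j \text{ for all } j\in L,\quad\text{then } Q.$$

Here $U$ and $L$ are possibly empty sets of candidates, $c_j\ge\beta_j$ and $c'_j\le\alpha_j$. The conclusion $Q$ is one of the following, where a *bound* is a weak inequality between a variable and a constant:

1. a bound on a single $x_j$;
2. an inequality $\sum_j a_j\varphi_j(\bar x_j)\ge b$ over the candidates of averaging type, possibly $0\ge1$;
3. a disjunction of a bound on $\bar x_j$ and a bound on $\bar x_k$, where $j$ and $k$ are of median type and may coincide.

**Theorem 1.** *For every domain $X$ and every $n\ge2$ the following are equivalent.*

*(a) $X$ admits an anonymous regular FCIF for $n$ agents.*

*(b) $X$ is preserved by a standard aggregator for $n$ agents.*

*(c) $X$ is the solution set of a family of clauses of one scheme, which has no candidate of median type if $n$ is even.*

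The proof rests on the next theorem, which is proved in Section 4.

**Theorem 2.** *Let $\mathcal C$ be a closed clone of stable means such that, for all $a<b$, some member of $\mathcal C$ is not a projection on $\{a,b\}$. Then $\mathcal C$ contains a binary standard mean of averaging type or a ternary standard mean of median type. If $\mathcal C$ has a symmetric binary member, the first alternative holds.*

Call a function *cyclic* if it is invariant under the cyclic shift of its arguments.

**Lemma 2.** *Let $s$ be a standard mean of $k\ge2$ arguments.*

*(i) $s$ is a stable mean.*

*(ii) A term in $s$ whose set of variables is $S$ equals $\operatorname{med}(\min_S x,\ t(\bar x),\ \max_S x)$, where $t$ is the same term in $g$.*

*(iii) For the averaging type, the standard mean of any number of arguments is a limit of terms in $s$, and the terms do not depend on the window or the scale.*

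*(iv) If $k\in\{2,3\}$, the only cyclic $k$-ary member of $\langle s\rangle$ is $s$.*

*Proof.* (i) Only $g$ of averaging type needs checking. The function $\rho=\varphi'\circ\varphi^{-1}$ is concave, since its derivative is $(\varphi''/\varphi')\circ\varphi^{-1}$. With $v_i=\varphi(u_i)$, the partial derivatives of $g$ are positive and add up to $\frac1k\sum\rho(v_i)\big/\rho(\frac1k\sum v_i)\le1$.

(ii) Clipping $s(x)$ gives $g(\bar x)$. Moreover $s(x)>\beta$ exactly when all arguments exceed $\beta$, and then $s(x)=\min x$. The same holds, with $\max$, below $\alpha$. These properties pass to terms by induction.

(iii) Terms in $g$ are weighted $\varphi$-means. Terms that use all the variables give a dense set of weights. Now use (ii).

(iv) Limits of terms still have the form in (ii). There $t$ is a weighted $\varphi$-mean or, for the median type, a projection or the median. Cyclicity forces $t=g$. It also forces $S$ to contain all the variables, unless the window is $[0,1]$, in which case $S$ is irrelevant. ∎

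*Proof of Theorem 1.* Lemma 2(i) shows that (b) implies (a).

To see that (c) implies (b), suppose that the output of the standard aggregator satisfies the premise of a clause. Then every agent's opinion satisfies the premise, and hence $Q$. A conclusion of the first kind is preserved by FC, one of the second kind by linearity, and one of the third kind because two majorities intersect.

Now assume (a). Let $k=2$ if $n$ is even and $k=3$ otherwise.

*Step 1: a standard aggregator for $k$ agents preserves $X$.* We use a composition familiar from the theory of cyclic terms (see Barto and Kozik, 2012). With $\sigma$ the cyclic shift of $k$ arguments, put
$$(u*t)(x)=u\big(t(x),t(\sigma x),\dots,t(\sigma^{k-1}x)\big).$$
This is cyclic if $u$ is, and it equals $t$ if $t$ is cyclic.

Some $k$-ary tuple $u$ with all components cyclic preserves $X$. For even $n$, split the agents into two equal groups. For odd $n$, Theorem 2 and Lemma 2(iii) give, for each $j$, a ternary tuple that preserves $X$ and is cyclic in component $j$. Take the $*$-product of these tuples.

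Suppose that the components of $u$ before $j$ are standard. By Theorem 2 and Lemma 2(iii), there is a $k$-ary $t\in\langle u\rangle$ with $t_j$ standard. The tuple $u*t$ is cyclic and its $j$-th component is $t_j$. Its earlier components equal those of $u$, by Lemma 2(iv). Induction on $j$ completes the step.

By Lemma 2(iii), in both cases the ternary standard aggregator $F$ of the resulting scheme preserves $X$.

*Step 2: every $z\notin X$ violates a clause that holds on $X$.* Let $U=\{j:z_j>\beta_j\}$, $L=\{j:z_j<\alpha_j\}$ and
$$Y=\{x\in X:\ x_j\ge z_j\text{ for }j\in U,\ \ x_j\le z_j\text{ for }j\in L\}.$$
The set $Y$ is compact and preserved by $F$. Suppose that some conclusion $Q$ fails at $z$ and holds on a neighbourhood of $Y$. By compactness, for small $\eta>0$ the clause with conclusion $Q$, $c_j=z_j-\eta$ and $c'_j=z_j+\eta$ holds on $X$, and we are done.

Otherwise $Y\neq\emptyset$, and the three kinds of conclusions give three facts.

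1. For every $j$, $\min Y_j\le z_j\le\max Y_j$.
2. Some $y^1\in Y$ has $\bar y^1_j=\bar z_j$ for all $j$ of averaging type. Indeed, the image of $Y$ under $x\mapsto(\varphi_j(\bar x_j))_j$ is compact and closed under averages of three points. It is therefore convex, and no hyperplane strictly separates it from the image of $z$.
3. Any two of the demands $\bar x_j\ge\bar z_j$ and $\bar x_j\le\bar z_j$, for $j$ of median type, are met by a point of $Y$.

Given three or more of these demands, $F$ turns three points that each miss at most one demand, a different one each, into a point that meets them all. This is the argument of Baker and Pixley (1975). By induction, some $y^0\in Y$ meets all the demands.

Iterating $w\mapsto F(w,w,y^1)$ from $y^0$ yields a limit point $y^2\in Y$ with $\bar y^2=\bar z$. Choose a finite set $Y_0\subseteq Y$ that attains every $\min Y_j$ and $\max Y_j$. Let $w$ be the value of a term in $F$ in which all points of $Y_0$ occur, and iterate $w\mapsto F(w,y^2,y^2)$. By Lemma 2(ii), coordinate $j$ converges to $\operatorname{med}(\min Y_j,\bar z_j,\max Y_j)$. This equals $z_j$, by the first fact and the definition of $Y$. Hence $z\in X$, a contradiction. ∎

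Condition (c) involves $n$ only through its parity, so we obtain:

**Corollary 1.** *If a domain admits an anonymous regular FCIF for some $n\ge2$, it admits one for every odd $n$. If it admits one for some even $n$, it admits one for every $n$.*

Stability refers to the units in which degrees are measured, but this dependence can be removed.

**Corollary 2.** *A domain admits a FCIF that satisfies FC, I, FMON and A, and is stable after some increasing homeomorphism of $[0,1]$ is applied to each candidate's degrees, if and only if (b), or equivalently (c), holds with arbitrary continuous strictly increasing functions $\varphi_j$ as scales.*

*Proof.* Apply Theorem 1 to the rescaled domain. For the converse, choose homeomorphisms that are affine functions of the $\varphi_j$ on the windows. ∎

**Corollary 3.** *If no $X_j$ contains a nondegenerate interval, the windows of averaging type in Theorem 1 can be taken to be points.*

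*Proof.* The set $\{\varphi_j(\bar x):x\in X_j\}$ is convex, so it is a single point. Shrink the window to the corresponding degree. ∎

In this case the standard means are generalized medians in the sense of Moulin (1980). For $X\subseteq\{0,1\}^m$ they reduce to unanimity, the one-vote rule and majority, as in the crisp theory of Nehring and Puppe (2010).

**Example 1.** In the domain $\mathbf P^{**}$ of F-T, some degree is at least $\alpha$ and some degree is at most $\alpha$. It is defined by the clauses "if all $x_j>\alpha$ then $0\ge1$" and "if all $x_j<\alpha$ then $0\ge1$", with every window equal to $\{\alpha\}$. So it admits the anonymous FCIF
$$f^P(j)=\operatorname{med}\big(\min_ip_i(j),\ \alpha,\ \max_ip_i(j)\big).$$
Thus the dictatorship claim in their Theorem 3(2), under FC and I, does not hold with both inequalities weak. Their proof works with one strict inequality, for which the domain is not closed.

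## 4 Means

This section proves Theorem 2. For real $\lambda\ne0$ let
$$E_\lambda(x,y)=\frac1\lambda\log\frac{e^{\lambda x}+e^{\lambda y}}2 .$$
Let $E_0$ be the arithmetic mean, $E_{-\infty}=\min$ and $E_\infty=\max$. For $x\neq y$, $E_\lambda(x,y)$ is continuous and strictly increasing in $\lambda\in[-\infty,\infty]$.

### 4.1 Progressions

Let $M$ be a binary stable mean. An *$M$-progression* is a finite monotone sequence in $[0,1]$ with $z_k=M(z_{k-1},z_{k+1})$ at every interior index. Its *steps* are the differences $z_k-z_{k-1}$. Such chains of midpoints are used in metric geometry by Descombes and Lang (2015) and Basso (2020).

Start from $z_0=\dots=z_{2N-1}=x$ and $z_{2N}=y$, and repeatedly replace all the interior $z_k$ by $M(z_{k-1},z_{k+1})$. If $x\le y$, the iterates are nondecreasing both in $k$ and over time. If $x\ge y$, they are nonincreasing. So they converge to a progression from $x$ to $y$ with $2N$ steps. Its middle term $Z_N(x,y)$ defines a member of $\langle M\rangle$.

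If $M$ is symmetric, reversed progressions are progressions. In that case we put $H_N(x,y)=M(Z_N(x,y),Z_N(y,x))$. This symmetric member of $\langle M\rangle$ lies between the middle terms of two progressions from $x$ to $y$.

**Lemma 3.** *Let $\Omega\subseteq[0,1]$ be an interval. The following statements hold, as do their mirror images.*

*(i) Let $M$ be symmetric, and let $s_0,\dots,s_{2N}\in[0,1]$ satisfy $M(s_{k-1},s_{k+1})<s_k$ for $0<k<2N$. Then $H_N(x,y)<s_N$ whenever $x\le s_0$ and $y\le s_{2N}$.*

*(ii) Let $M$ be symmetric on $\Omega$, and suppose that for some $d>0$ we have $M(x,y)\le\max(x,y-d)$ for all $x\le y$ in $\Omega$. Then $Z_N=\min$ on $\Omega$ for $N>1/d$.*

*(iii) If $M\le E_\lambda$ on $\Omega$, then every symmetric binary member of $\langle M\rangle$ is at most $E_\lambda$ on $\Omega$.*

*Proof.* (i) Let $z$ be a progression from $x$ to $y$. If $z_N\ge s_N$, then $v=\max_k(z_k-s_k)\ge0$ is attained at an interior $k$. By (1), $z_k\le M(s_{k-1},s_{k+1})+v<z_k$, which is absurd.

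(ii) In a nondecreasing progression in $\Omega$, a positive step is followed by a step of at least $d$. So if $z_N>z_0$, the last $N$ steps add up to more than $1$.

(iii) For finite $\lambda$, let $\psi$ be an increasing generator of $E_\lambda$. By induction and passage to the limit, each binary $T\in\langle M\rangle$ satisfies $\psi(T(x,y))\le(1-t)\psi(x)+t\psi(y)$ on $\Omega$ for some constant $t$. If $T$ is symmetric, exchange $x$ and $y$ and average. For $\lambda=-\infty$, each $T$ is a projection or $\min$ on $\Omega$. The case $\lambda=\infty$ is trivial. ∎

### 4.2 Means that commute with translations

Call a stable mean *translative* if adding a constant to all its arguments adds that constant to its value. We then evaluate it at any real arguments whose mutual distances are at most $1$.

**Proposition 1.** *A closed clone of translative stable means that has a symmetric binary member contains $E_\lambda$ for some $\lambda\in[-\infty,\infty]$.*

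*Proof.* Suppose it does not. Let $\mathcal B$ be the compact set of its binary members, with the supremum norm, and let $\mathcal S\subseteq\mathcal B$ consist of the symmetric ones.

Every $M\in\mathcal S$ satisfies $\min<M<\max$ off the diagonal. Indeed, if $M(0,d)=0$ for some $d>0$, then $M(x,y)\le\max(x,y-d)$ for $x\le y$, and Lemma 3(ii) gives $\min\in\mathcal S$. The case $M(0,d)=d$ is the mirror image.

*Step 1: the set $\mathcal S^+$ of members of $\mathcal S$ that are strictly increasing in each argument is nonempty.*

Fix $M\in\mathcal S$. If $\|T-T_0\|\le r$ and $\|T'-T_0\|\le r'$, with $r,r'\in[0,1]$, then
$$\|M(T,T')-T_0\|\le\max\{M(r,r'),\,-M(-r,-r')\}. \tag{2}$$
The right side is at most $\max(r,r')$, and strictly smaller if $r\ne r'$.

Take rationals $-1<u<u'<1$ with $u\neq0$. We claim that the closed set $\mathcal F=\{T\in\mathcal B:T(0,u)=T(0,u')\}$ has empty interior.

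Suppose that $T_0$ is an interior point. The set $\mathcal B\setminus\mathcal F$ contains the second projection. Let $\rho>0$ be its distance from $T_0$, and choose $T_k\notin\mathcal F$ converging to some $T^*$ with $\|T^*-T_0\|=\rho$. For $r<\rho$ put
$$V_r=\{T(0,u):T\in\mathcal B,\ \|T-T_0\|\le r\}.$$
This set is compact and closed under $M$, hence an interval. Let $V$ be the closure of $\bigcup_rV_r$.

Iterating $T\mapsto M(T_0,T)$ from a projection that differs from $T_0$ at $(0,u)$ shows that $V$ is not a point. Iterating $T\mapsto M(T,T^*)$ from $T_0$ shows, by (2), that $b=T^*(0,u)$ belongs to $V$.

Fix $r<\rho$. For large $k$, (2) gives $M(T,T_k)\in\mathcal F$ whenever $\|T-T_0\|\le r$. Put $b_k=T_k(0,u)$ and $b_k'=T_k(0,u')>b_k$. Then $M(a,b_k)=M(a,b'_k)$ for all $a\in V_r$. So the nondecreasing function $M(0,\cdot)$ takes equal values at $v$ and $v+b'_k-b_k$ for every $v\in b_k-V_r$, and is therefore constant on $b_k-V_r$.

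Letting $k\to\infty$ and then $r\to\rho$, we find that $M(0,\cdot)$ is constant on $b-V$, a nondegenerate interval containing $0$. This contradicts $\min<M<\max$ and proves the claim.

The same holds for the first argument. By Baire's theorem some $T\in\mathcal B$ is strictly increasing in both arguments, and then $M(T(x,y),T(y,x))$ belongs to $\mathcal S^+$.

We record two properties of every $M\in\mathcal S^+$. Consecutive steps $d,d'$ of an increasing progression satisfy $M(-d,d')=0$. Hence:

> (P1) If $d,d'$ and $e,e'$ are pairs of consecutive steps of increasing progressions, then $d-e$ and $d'-e'$ have the same sign.

So a progression is determined by its ends and its number of steps, and all its steps grow when the distance between the ends grows. It follows that $H_N=Z_N\in\mathcal S^+$. Lemma 3(i) applied to an arithmetic sequence, together with uniqueness when the sign is zero, gives:

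> (P2) If $0<2Nd\le1$, then $H_N(-Nd,Nd)$ and $M(-d,d)$ have the same sign.

*Step 2: some $M\in\mathcal S$ satisfies $M\le E_0$ or $M\ge E_0$.*

Fix an integer $q\ge1$, and put $r=(q+1)/q$, $\Lambda=q^2$ and $\varepsilon_k=(q(q+1))^{-k}$. For large $k$, let $\Sigma_k\subseteq\{-1,0,1\}^{\Lambda+1}$ be the set of sign vectors of
$$\big(M(-r^i\varepsilon_k,\ r^i\varepsilon_k)\big)_{0\le i\le\Lambda},\qquad M\in\mathcal S^+.$$
By (P2) with $N=q(q+1)$, we have $\Sigma_{k+1}\subseteq\Sigma_k$. So $\Sigma_k$ equals a fixed set $\Sigma$ for all large $k$. Fix such a $k$ with $2qr^\Lambda\varepsilon_k\le1$.

Each $\sigma\in\Sigma$ lies in $\Sigma_{k+1}$, and $(q+1)^2\varepsilon_{k+1}=r\varepsilon_k$. So (P2) gives an $M_\sigma\in\mathcal S^+$ such that
$$M_\sigma(-r^{i+1}\varepsilon_k,\ r^{i+1}\varepsilon_k)\ \text{ has sign }\sigma_i\quad\text{for }0\le i<\Lambda. \tag{3}$$

We next interpolate between the $M_\sigma$. Let $W_0,W_1$ be the two projections, and define $W_t$ for dyadic $t$ by repeatedly inserting the $M$-mean of neighbours, for a fixed $M\in\mathcal S$. Neighbours at level $l$ are within $\omega^l(1)$ of each other, where $\omega(d)=\max\{M(0,d),d-M(0,d)\}$. This tends to $0$, since $\omega$ is continuous and $\omega(d)<d$ for $d>0$. As $W_t(x,y)$ is monotone in $t$, the family extends to a continuous path in $\mathcal B$.

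For a probability vector $p$ on $\Sigma$, define recursively $M_p=W_{p_\tau}(M_{p'},M_\tau)$. Here $\tau$ is the last index, $p'$ is the normalized remainder of $p$, and $M_p=M_\tau$ if $p_\tau=1$. Then $M_p\in\mathcal S^+$ depends continuously on $p$. At each point it lies between the least and the greatest of the $M_\sigma$ with $p_\sigma>0$.

Put $y_i(p)=M_p(-r^i\varepsilon_k,r^i\varepsilon_k)$ and
$$w_\sigma(p)=\prod_{i:\ \sigma_i\ne0}\big(\sigma_iy_i(p)\big)^+ .$$
The sign vector of $y(p)$ lies in $\Sigma$ and has positive weight. By Brouwer's theorem there is a $p$ with $p=w(p)/\sum_\sigma w_\sigma(p)$.

For this $p$, if $y_i(p)\ge0$ then every $\sigma$ with $p_\sigma>0$ has $\sigma_i\ge0$. By (3), $y_{i+1}(p)\ge0$. The same holds with $\le$. So the $y_i(p)$ are all nonnegative or all nonpositive.

Now form $H_N$ from $M_p$, with $N=\lfloor1/(2r^\Lambda\varepsilon_k)\rfloor\ge q$. By (P2), $H_N(-d,d)$ has a constant weak sign on the grid $d=Nr^i\varepsilon_k$, $0\le i\le\Lambda$. As $q\to\infty$ these grids become dense in $[0,\frac12]$. A limit point of these means is as required.

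By reflection we may assume that some $M\in\mathcal S$ satisfies $M\le E_0$. Since $\mathcal S$ is compact and does not contain $\min$, there is a largest finite $\kappa\ge0$ such that some member of $\mathcal S$ is at most $E:=E_{-\kappa}$. Apply Step 1 to the closed clone generated by that member. By Lemma 3(iii), we obtain $M\in\mathcal S^+$ with $M\le E$.

We fix this $M$ for the rest of the proof. Since $M\le E_0$, its increasing progressions have nondecreasing steps.

*Step 3: there is a $K$ such that, for all large $N$, the last step of an increasing progression with $2N$ steps is at most $K$ times the first.*

Suppose not, and fix an integer $R\ge2$. There is a progression with steps $d_1\le d_2\le\cdots$ such that $d_1\le R^{-2R-1}$ and the last step is at least $R^{2R}d_1$. Consider the $R$ disjoint intervals $(a,R^2a)$ with $a=R^{2i}d_1$, $0\le i<R$. For one of them, the steps that lie in it add up to at most $1/R$. Note that $R^2a\le1/R$.

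By (P1), any other increasing progression has at most one step in each interval $(d_t,d_{t+1}]$. So its steps in $(a,R^2a)$ add up to at most $1/R+R^2a\le2/R$.

Take $N=\lceil1/(Ra)\rceil$. In an increasing progression with $2N$ steps, each of the first $N$ steps is at most $1/N\le Ra$. Those that do not exceed $a$ add up to at most $Na\le2/R$. Hence $H_N\le\min+4/R$. Since $R$ is arbitrary, $\min\in\mathcal S$, a contradiction.

*Step 4: $\kappa$ is not the largest possible.*

Let $\psi(x)=\int_0^xe^{-\kappa u}du$, a generator of $E$. Define the *deficit* of a mean $T$ at $D\in(0,1]$ as $\frac12\psi(D)-\psi(T(0,D))$. Let $\Delta_N(D)\ge0$ be the deficit of $H_N$. It is 2-Lipschitz in $D$.

The mean $E$ is at positive distance from $\mathcal S$. So there is a $c_0>0$ such that for each $N$ some $D_N$ has $\Delta_N(D_N)\ge c_0$, and then $D_N\ge c_0$. We show that, on average over $N$, a deficit is present at every small $D$. Below, $c$ and $C$ denote positive constants independent of $N$ and $D$, which may change from line to line.

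Let $z_0,\dots,z_{2N}$ be the progression from $0$ to $D_N$, with $N$ large. By Step 3 its steps lie in $[c_0/(2KN),\,K/(2N)]$. Put
$$\mu_k=\psi(z_{k-1})-2\psi(z_k)+\psi(z_{k+1})\ge0.$$
Since $\psi$ is concave and $\psi'\le1$, we have $\mu_k\le z_{k-1}-2z_k+z_{k+1}$. In particular $\sum\mu_k\le K/(2N)$. Each segment of a progression is a progression, so summation by parts gives
$$e^{-\kappa z_{k-\ell}}\,\Delta_\ell(z_{k+\ell}-z_{k-\ell})=\tfrac12\sum_{|i|<\ell}(\ell-|i|)\,\mu_{k+i}. \tag{4}$$
Take $k=\ell=N$, and fix $\theta\in(0,1)$ with $\theta K\le2c_0$. Then (4) yields
$$\sum_{\theta N\le k\le(2-\theta)N}\mu_k\ \ge\ c_0/N. \tag{5}$$

Interpolate $z$ linearly to a convex function on $[0,2N]$. Let $c_1=1/K$, $c_2=K/c_0$ and $D_0=\theta/(4c_2)$. Fix $D\in(0,D_0]$ and let $N$ be large in terms of $D$.

For $t\in[\theta N/2,(2-\theta/2)N]$ define $h=h(t)$ by $z(t+h)-z(t-h)=D$. Then $c_1DN\le h\le c_2DN$. Put
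$$\nu(t)=\sum_{|k-t|\le c_1DN/4}\mu_k.$$
The function $h$ is piecewise linear, and almost everywhere
$$-h'(t)=\frac{z'(t+h)-z'(t-h)}{z'(t+h)+z'(t-h)}\ \ge\ \frac{N\nu(t)}K.$$
Apply (4) with $k=\lceil t\rceil$ and $\ell=\lceil h(t)\rceil$. Since $z_{k+\ell}-z_{k-\ell}$ is within $C/N$ of $D$, we get
$$\Delta_{\lceil h(t)\rceil}(D)\ \ge\ \tfrac14h(t)\nu(t)-C/N.$$
By (5), $\int\nu\,dt\ge cD$. The Cauchy–Schwarz inequality then gives $\int\nu^2dt\ge cD^2/N$. Therefore
$$\sum_{c_1DN\le\ell\le c_2DN+1}\frac{\Delta_\ell(D)}\ell\ \ge\ \int\frac{\Delta_{\lceil h(t)\rceil}(D)}{\lceil h(t)\rceil}\,|h'(t)|\,dt\ \ge\ cN\!\int\nu^2dt-\frac CN\ \ge\ cD^2-\frac CN .$$

Let $N$ run through the powers of a fixed integer larger than $2c_2/c_1$. The ranges of summation are then eventually disjoint, and so
$$\liminf_{n\to\infty}\ \frac1{\log n}\sum_{\ell\le n}\frac{\Delta_\ell(D)}\ell\ \ge\ cD^2\qquad\text{for all }D\in(0,D_0]. \tag{6}$$

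For any weights $w_1,\dots,w_n\ge0$ with sum $1$, some $T\in\mathcal S$ satisfies $\psi(T)\le\sum w_\ell\,\psi(H_\ell)$. For dyadic weights, combine the $H_\ell$ along a binary tree using $M\le E$. The general case follows by compactness.

Choose $w_\ell$ proportional to $1/\ell$, and let $M'\in\mathcal S$ be a limit point of these $T$ as $n\to\infty$. By (6), the deficit of $M'$ is at least $cD^2$ for all $D\le D_0$.

For $\kappa<\kappa'<\kappa+1$, the deficit of $E_{-\kappa'}$ is at most $C(\kappa'-\kappa)D^2$. So for $\kappa'$ close to $\kappa$ we have $M'(x,y)<E_{-\kappa'}(x,y)$ whenever $0<|x-y|\le D_0$. Apply Lemma 3(i) to $M'$, taking for $s$ the $E_{-\kappa'}$-progression from $x$ to $y$. For large $N$ its steps are uniformly small, so the mean $H_N$ formed from $M'$ is at most $E_{-\kappa'}$ everywhere. This contradicts the choice of $\kappa$. ∎

### 4.3 Symmetric binary means

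**Proposition 2.** *If $M$ is a symmetric binary stable mean, then $\langle M\rangle$ contains a binary standard mean.*

*Proof.* We first freeze $M$ at a degree $c\in(0,1)$. Put
$$\delta(e)=M\big(\max(c-e,0),\,\min(c+e,1)\big)-c,\qquad M^c(x,y)=\frac{x+y}2+\delta\Big(\frac{|x-y|}2\Big).$$
Since $\delta$ is 1-Lipschitz and $\delta(0)=0$, the function $M^c$ is a symmetric translative stable mean. By (1), $M\ge M^c$ on $[0,c]$ and $M\le M^c$ on $[c,1]$. By induction, the same inequalities hold between a term in $M$ and the same term in $M^c$.

By Proposition 1, some terms in $M^c$ converge to an $E_{\lambda(c)}$. Take a limit point $T$ of the corresponding terms in $M$, and replace $M$ by $M(T(x,y),T(y,x))$. The new mean is symmetric and satisfies
$$M\ge E_{\lambda(c)}\ \text{ on }[0,c],\qquad M\le E_{\lambda(c)}\ \text{ on }[c,1]. \tag{7}$$
By Lemma 3(iii), (7) is inherited by all symmetric binary members of the closed clone it generates. Do this successively for all rational $c\in(0,1)$ and take a limit point. We may thus assume that (7) holds for all of them.

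For $c<c'$, (7) gives $E_{\lambda(c')}\le E_{\lambda(c)}$ on $[c,c']$, so $\lambda$ is nonincreasing. Extend it to a nonincreasing function on $(0,1)$. There are $\alpha\le\beta$ such that $\lambda=\infty$ below $\alpha$, $\lambda=-\infty$ above $\beta$, and $\lambda$ is finite in between. Then $M=\max$ on $[0,\alpha]$ and $M=\min$ on $[\beta,1]$.

If $\alpha=\beta$, then for $x\le\alpha\le y$ we have $\alpha=M(x,\alpha)\le M(x,y)\le M(\alpha,y)=\alpha$. So $M$ is standard.

If $\alpha<\beta$, fix $u_0\in(\alpha,\beta)$ and define $\varphi$ by $\varphi(u_0)=0$ and $\varphi'(u)=\exp\int_{u_0}^u\lambda$. The derivative is log-concave, hence bounded, so $\varphi$ is a scale on $[\alpha,\beta]$. Let $A$ be the corresponding binary standard mean. We claim that $H_N\to A$.

This is clear when $\bar x=\bar y$, so let $\bar x<\bar y$. By reflection it suffices to prove $\limsup H_N(x,y)\le A(x,y)$. For small $\eta>0$ define, on $[\alpha+2\eta,1]$,
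$$\lambda_\eta(u)=\max\{\lambda(u-\eta),-1/\eta\}+\eta .$$
This function is bounded and nonincreasing. Define $\varphi_\eta$ from $\lambda_\eta$ as $\varphi$ was defined from $\lambda$. Let $s_0=\max(x,\alpha+2\eta)<s_1<\dots<s_{2N}=y$ be such that the values $\varphi_\eta(s_k)$ are equally spaced.

For large $N$ we have $s_{k+1}-s_{k-1}<\eta$ for all $k$. Pick a rational $c\in(s_{k+1}-\eta,s_{k-1})$. On $[s_{k-1},s_{k+1}]$ we have $\varphi_\eta''/\varphi_\eta'=\lambda_\eta>\lambda(c)$ almost everywhere. By (7) and the usual comparison of quasi-arithmetic means (Pratt, 1964),
$$M(s_{k-1},s_{k+1})\le E_{\lambda(c)}(s_{k-1},s_{k+1})<s_k .$$
Lemma 3(i) gives $H_N(x,y)<\varphi_\eta^{-1}\big(\frac12\varphi_\eta(s_0)+\frac12\varphi_\eta(y)\big)$.

As $\eta\to0$, $\varphi'_\eta$ tends to $\varphi'$ on $(\alpha,\beta)$ and to $0$ on $(\beta,1]$. It stays uniformly bounded, because $\log\varphi'_\eta$ is concave, vanishes at $u_0$ and has bounded slopes there. By dominated convergence, the last bound tends to $\varphi^{-1}\big(\frac12\varphi(\bar x)+\frac12\varphi(\bar y)\big)=A(x,y)$. ∎

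### 4.4 Medians

*Proof of Theorem 2.* By Proposition 2 we may assume that $\mathcal C$ has no symmetric binary member. Call a pair $a<b$ *rigid* if every binary member of $\mathcal C$ is a projection on $\{a,b\}$.

*Step 1: the window.* Choose a binary $T\in\mathcal C$ that minimizes $\iint|T(x,y)-T(y,x)|\,dx\,dy$. For a binary $G\in\mathcal C$, replacing $T$ by $G(T(x,y),T(y,x))$ does not increase the integrand at any point. By continuity it leaves the integrand unchanged. Hence $T(x,y)$ and $T(y,x)$ either coincide or form a rigid pair.

Since $T$ is not symmetric, rigid pairs exist. Let $[\alpha,\beta]$ be the smallest closed interval containing all of them. Then $T$ is symmetric on $[0,\alpha]$ and on $[\beta,1]$.

Suppose that a binary $G\in\mathcal C$ is the first projection on $\{a,b\}$, and put $d=b-a>0$. By (1),
$$G(x,y)\le\max(x,y-d)\ \text{ if }x\ge a,\qquad G(x,y)\ge\min(x,y+d)\ \text{ if }x\le b. \tag{8}$$

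It follows that $G$ is the same projection on all rigid pairs. Otherwise, after naming the pairs and the arguments suitably, $G$ is the first projection on $\{a,b\}$ and the second on $\{a',b'\}$, with $a<b'$. For close points $x<y$ in $[a,b']$, (8) would then give both $G(x,y)=x$ and $G(x,y)=y$.

*Step 2: clipping.* Apply (8) to $T$ or to its transpose, and then Lemma 3(ii). We obtain a binary $M\in\mathcal C$ that is $\max$ on $[0,\alpha]$ and $\min$ on $[\beta,1]$. After transposing if necessary, $M$ is the first projection on all rigid pairs.

Let $V(x,y)$ be the limit of the iterates of $y\mapsto M(x,y)$, so that $V\in\mathcal C$. By (8), $V(x,y)=x$ for $\alpha<x<\beta$, and by continuity also at the endpoints. Moreover $V=\max$ on $[0,\alpha]$ and $V=\min$ on $[\beta,1]$. For $y\le\beta\le x$ we have $\beta=V(\beta,y)\le V(x,y)\le V(x,\beta)=\beta$, and similarly at $\alpha$. Hence
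$$V(x,y)=\operatorname{med}(x,\bar x,y).$$

*Step 3: the median on the window.* Take $f\in\mathcal C$ that is not a projection on some rigid pair. Call a set $S$ of arguments *winning* if putting $x$ on $S$ and $y$ elsewhere gives $x$ on rigid pairs. Supersets of winning sets win, exactly one of $S$ and its complement wins, and no singleton wins.

Split a minimal winning set into two nonempty parts, and take its complement as a third part. Any two parts together win. Identifying the arguments within each part gives a ternary $g\in\mathcal C$ that is the majority on every rigid pair.

Let $\{a,b\}$ and $\{a',b'\}$ be rigid with $a<b'$, and let $d$ be the smaller of their lengths. By (8), $g$ is the majority on any two points of $[a,b']$ at distance at most $d$. Choose a grid $a=u_0<\dots<u_r=b'$ of mesh at most $d$.

There are six nonconstant triples in $\{a,b'\}^3$. Give each a level $\ell\in\{0,\dots,r\}$. We ask for a ternary $t\in\mathcal C$ whose value is at most $u_{r-\ell}$ at each triple with majority $a$, and at least $u_\ell$ at each triple with majority $b'$.

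Such a $t$ exists for all levels, by induction on their sum. If at most two levels are positive, project on an argument that agrees with the majority in both triples. Otherwise, lower each of three positive levels by one in turn, obtaining $t_1,t_2,t_3$. At each triple, two of the $t_i$ meet the demand and the third misses it by at most one grid step. So $g(t_1,t_2,t_3)$ meets all six demands.

With all levels equal to $r$, $t$ is the majority on $\{a,b'\}$. Letting $a\to\alpha$ and $b'\to\beta$, we obtain a $t\in\mathcal C$ that is the majority on $\{\alpha,\beta\}$. By (8) it is the majority on every pair in the window. Being nondecreasing, it is the median there.

Finally, put $x'=V(V(x,y),z)$, the point of $[\min(x,y,z),\max(x,y,z)]$ nearest to $\bar x$. Define $y'$ and $z'$ cyclically. Then $t(x',y',z')$ is the standard mean of median type with window $[\alpha,\beta]$. ∎

**Example 2.** In Theorem 2, stability cannot be weakened to continuity. Write the degrees as $[-1,1]$ and let $M(x,y)=\operatorname{med}(x,x+y,y)$. This mean is continuous, nondecreasing, symmetric and odd. On $\{-1,0,1\}$ it is the sign of $x+y$, and a direct check shows that it preserves
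$$R=\{x\in\{-1,0,1\}^3:x_1+x_2+x_3\ge1\}.$$
If terms in $M$ converged to a standard mean, in any scale, there would be an odd ternary standard mean $s$ that preserves $R$. Its window would be symmetric about $0$, so that $s(1,0,0)<1$. Then $s$ would map the three unit vectors to a point outside $R$.

## 5 Dictatorship

A FCIF is *dictatorial* if there is an agent $i$ with $f^P=P_i$ for all $P\in X^n$. A *delegation* is a two-agent aggregator
$$f^P(j)=\operatorname{med}\big(l_j(p_2(j)),\ p_1(j),\ r_j(p_2(j))\big),$$
where $l_j$ and $r_j$ are nondecreasing and 1-Lipschitz, with $l_j(y)\le y\le r_j(y)$. Agent 1 chooses within bounds set by agent 2.

The next result parallels Theorem 1 of Kirousis et al. (2016), which concerns finitely many positions.

**Theorem 3.** *Let $n\ge3$ and let the domain $X$ have at least two points. Then $X$ admits a non-dictatorial regular FCIF for $n$ agents if and only if it is defined by clauses of one scheme or is preserved by a delegation that is non-dictatorial on $X$.*

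*Proof.* For sufficiency, let two or three of the agents decide. For necessity, assume that every delegation that preserves $X$ is dictatorial on it.

Suppose first that some regular two-agent FCIF $T$ is non-dictatorial. The map $x\mapsto T_j(x,y)$ is nondecreasing and 1-Lipschitz. So its fixed points form an interval containing $y$, and its iterates converge to the nearest fixed point. The limit is a delegation that preserves $X$.

If its dictator were agent 1, $T$ would be dictatorial. So its dictator is agent 2, and $T_j(x,y)\ne x$ for distinct $x,y\in X_j$. Exchanging the agents gives $T_j(x,y)\neq y$.

The iterates of $(x,y)\mapsto(T_j(x,y),T_j(y,x))$ span nested intervals. The endpoints of their intersection lie in $X_j$ and are permuted by this map, so they coincide. The common limit defines an anonymous regular FCIF, and Theorem 1 applies.

Suppose instead that all regular two-agent FCIFs are dictatorial, and let $f$ be a non-dictatorial regular FCIF. Call a coalition winning if it prevails whenever it holds one opinion and all other agents hold another. If $\{i\}$ wins, FMON makes $i$ a dictator: replace the degrees that the others give to $j$ by the least, and then by the greatest, reported degree.

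So no singleton wins. Splitting a minimal winning coalition as in Section 4.4 gives a three-agent FCIF that is the majority, hence the median, on every $X_j$. Theorem 1 applies again. ∎

## 6 Differentiability

Averaging is also the only route for smooth, strictly monotone, anonymous aggregators, whether or not they are stable. Here the scale can be read off the second derivatives, and the proof is short.

**Theorem 4.** *Let $n\ge2$. A domain $X$ is preserved by a tuple of symmetric, strictly increasing $C^2$ functions $f_j:[0,1]^n\to[0,1]$ with $f_j(c,\dots,c)=c$ if and only if there are $C^2$ functions $\varphi_j$, with $\varphi_j'>0$ on $[0,1]$, such that $\{(\varphi_j(x_j))_j:x\in X\}$ is convex.*

*Proof.* For sufficiency, take the $\varphi_j$-means.

Conversely, let $x\in[0,1]^n$ have arithmetic mean $c$ and range $\delta$. By symmetry and Taylor's formula,
$$f_j(x)=c+\frac{\gamma_j(c)}{2n}\sum_i(x_i-c)^2+o(\delta^2)$$
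uniformly, for some continuous $\gamma_j$. The $\varphi_j$-mean with $\varphi_j''/\varphi_j'=\gamma_j$ has the same expansion. After rescaling by the $\varphi_j$, normalized to map $[0,1]$ onto itself, we have $f_j(x)=c+o(\delta^2)$. We must show that $X$ is now convex.

Put $T(x,y)=f_j(x,\dots,x,y)$ and iterate $(x,y)\mapsto(T(x,y),T(y,x))$. As in the proof of Theorem 3, both entries converge to a common limit $M(x,y)$. This mean is symmetric and nondecreasing. It is continuous, being both an increasing and a decreasing limit of continuous functions. Near the diagonal the distance between the entries shrinks geometrically, so $M(x,y)=\frac{x+y}2+o(|x-y|^2)$.

The construction of progressions in Section 4.1 converges pointwise for such an $M$. Let $z$ be the progression from $x$ to $y$ with $2N$ steps. For $\eta>0$ put
$$s_k=x+\frac{k}{2N}(y-x)+\eta\,\frac{k(2N-k)}{N^2}.$$
If $v=\max_k(z_k-s_k)$ is positive, it is attained at an interior $k$, and then
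$$z_k\le M\big(\min(1,s_{k-1}+v),\ \min(1,s_{k+1}+v)\big)\le z_k-\eta/N^2+o(N^{-2}).$$
This is impossible for large $N$, so $z_N\le\frac{x+y}2+\eta$. With the mirror bound, $z_N\to\frac{x+y}2$.

The same compositions and limits are used for every $j$, so they preserve $X$. Hence the closed set $X$ contains the midpoint of any two of its points, and is convex. ∎

## 7 Conclusion

F-T found that the prospects for fair aggregation depend on how a crisp constraint is made fuzzy. For closed domains and regular aggregators, Theorems 1 and 3 say exactly how. Anonymous aggregation is possible when, and only when, the constraints can be written as clauses of one scheme. The only other way to avoid a dictator is to let one agent bound the choices of another.

The results classify domains. They do not list all the aggregators that a given domain admits. They also leave open what happens without monotonicity, on domains that are not closed, and for aggregators that are merely continuous. Example 2 shows that in the last case further types of means must be considered.
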